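\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE\bf Which Networks Can Hide an Infection?\\ A Spectral Threshold at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a complete graph, an infection that starts at one node and spreads by contact looks exactly like a sickness that strikes people at random. We ask which other networks provide this disguise, and answer the question for regular graphs of every degree. Suppose the outbreak is large, leaves a constant fraction of the nodes healthy, and has a constant fraction of its cases reported. Then it can be hidden if and only if the graph has positive edge density $p$ and the second eigenvalue $\lambda$ of its normalized adjacency matrix stays below $1/2$. In every other case, counting the edges among the reporting nodes exposes it.

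We also ask how few of the $k$ sick nodes need to report. On every dense graph with a spectral gap, the threshold has order $k$, $k/\log k$ or $k^{2-2\lambda}$, according as $\lambda$ is below, at or above $1/2$. On an arbitrary regular graph, any number of reports much larger than $k\sqrt p+\sqrt{k\log k}$ suffices, and only the logarithm could be improved.
\end{abstract}

\section{Introduction}

An illness that passes from person to person should leave a trace, because the sick ought to be clustered on the contact network. Milling, Caramanis, Mannor and Shakkottai \cite{MCMS} turned this idea into a testing problem. A random sample of the sick nodes is seen at one moment, and we must decide whether the cause is an infection on a known graph or a random sickness.

They model the random sickness as an infection too, spreading on a star with an external hub. The complete graph produces the same sick sets as this star. So some networks leave no trace at all, and one would like to know which. The tests in \cite{MCMS} weaken as the degree grows, which suggests that any well-connected graph might hide an infection. On the other hand, the tester knows the whole graph, which suggests that only nearly complete graphs could. We show that neither guess is correct.

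\subsection{Setting and Results}

We work with connected $D$-regular graphs on $n$ nodes. Regularity means that degrees alone cannot reveal the infection. Let $p=D/n$, and let $\lambda$ be the second eigenvalue of the adjacency matrix divided by $D$. There are $k$ sick nodes, where $k\to\infty$ and $k\le(1-\epsilon)n$, and each reports with probability $q$. Our contributions are the following.

\begin{itemize}
\item[(i)] \textbf{A Characterization:} For constant $q$, the two causes can be told apart with vanishing error if and only if
\[
\min\{p,\ (\tfrac12-\lambda)_+\}\to0 .
\]
Thus no regular graph of degree $o(n)$ hides an infection, however well it expands. A dense graph with $\lambda$ bounded below $1/2$ hides it from every test, even if all sick nodes report.

\item[(ii)] \textbf{Vanishing Reporting Rates:} On each dense graph with a spectral gap, we find the critical $q$ up to constant factors. On every regular graph, $q\gg\sqrt p+\sqrt{(\log k)/k}$ suffices, while on some graphs $q\ll\sqrt p+1/\sqrt k$ does not.

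\item[(iii)] \textbf{Algorithm and Graph Comparison:} One edge-counting test, which needs neither $k$ nor $q$, achieves all of the positive results. We also show that two candidate networks with independent neighborhoods can be told apart exactly when at least one of them fails to hide an infection.
\end{itemize}

Two difficulties arise. First, connectivity forces only $k-1$ edges among the infected nodes, while a random set already spans about $k^2p/2$. Once $kp$ is large, we must prove that the infection has order $k$ edges \emph{beyond} the random count, on an arbitrary regular graph. Second, the order of infection is informative on typical dense graphs. The impossibility proof must therefore exploit the loss of this order, and it must do so against all tests.

\subsection{Related Work}

The ball and tree tests of \cite{MCMS} handle a constant infected fraction on grids. On sparse Erd\H{o}s--R\'enyi graphs the tree test handles $n^{\alpha}$ infected nodes for $\alpha<1/2$. For average degree of order $n^{1/d}$, that paper treats $n^{1/d}$ sick nodes, with a Type II error bound of about $2/(d-3)$. On regular graphs of that degree we obtain vanishing error for outbreaks up to size $(1-\epsilon)n$. Erd\H{o}s--R\'enyi graphs themselves are not regular, and we do not treat them.

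Counting edges is not a new test. Meirom et al.\ \cite{Meirom} count reporting nodes whose nearest neighbors also report, and they note that the complete graph makes the two hypotheses identical. Khim and Loh \cite{KL} use the number of edges among infected nodes in a permutation test, for a model that also has external infections. They bound its risk on vertex-transitive graphs in terms of a count of cascades. These are the closest works we know. They do not determine which graphs admit a consistent test, or how many reports are necessary.

The number $1/2$ comes from P\'olya urns. With a fixed number of colors, the fluctuations of an urn leave the square-root scale when the ratio of its two leading eigenvalues reaches $1/2$ \cite{AK,Janson}. The same transition appears in broadcasting on random recursive trees \cite{ADLV}. Here every node is its own color and is drawn at most once. We must also control the entire law of the sample, which the limit theorems for urns do not do.

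Our example for small $q$ reduces to detecting a planted forest in a random graph. We use the second moment method that is standard for such problems; see \cite{MST,WM,AALRS} for planted trees and matchings. Our other lower bound conceals each infection among uniformly random nodes, in the spirit of privacy amplification by shuffling \cite{Shuffle}.

\subsection{Outline of the Paper}

Section~\ref{sec:model} gives the model. Section~\ref{sec:main} presents the algorithm, the theorems and the tools common to their proofs. Sections~\ref{sec:sparse} and~\ref{sec:dense} treat sparse and dense graphs. Section~\ref{sec:compare} solves the graph comparison problem, and Section~\ref{sec:examples} gives examples.

\section{The Model}\label{sec:model}

\subsection{Graph Structure}

Let $G$ be a connected simple $D$-regular graph on a set $V$ of $n$ nodes, with adjacency matrix $A$. Let $\lambda_2(A)$ be its second largest eigenvalue, and put
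\[
p=D/n,\qquad p'=D/(n-1),\qquad \lambda=\max\{\lambda_2(A)/D,\,0\}.
\]
For $S\subseteq V$, let $d_S(v)$ be the number of neighbors of $v$ in $S$, and let $e(S)$ be the number of edges inside $S$. Set
\[
\cut(S)=\sum_{v\notin S}d_S(v)=D|S|-2e(S),\qquad \mu(S)=\frac{\cut(S)}{n-|S|}.
\]

\subsection{Infection Model}

We use the SI model of \cite{MCMS}. The seed $v_1$ is uniform, and edges transmit after independent exponential times of mean one. Let $v_j$ be the $j$th infected node, $S_j=\{v_1,\dots,v_j\}$, and $\F_j$ the history up to $v_j$. By memorylessness,
\[
\Prb(v_{j+1}=v\mid\F_j)=d_{S_j}(v)/\cut(S_j),\qquad v\notin S_j .
\]
Under an \emph{infection} the sick set is $S_k$. Under a \emph{random sickness} it is a uniform $k$-subset of $V$. In both cases each sick node reports independently with probability $q\in(0,1]$, and $R$ is the set of reporting nodes.

In \cite{MCMS} the snapshot is taken at a fixed time. Like \cite{KL}, we take it at a fixed size. Then $|R|$ has the same law under both hypotheses, and only the locations of the reports carry information.

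\subsection{Objective}

Let $P$ and $Q$ be the laws of $R$ under infection and random sickness. A Type I error mistakes a random sickness for an infection, and a Type II error does the reverse. The least possible sum of the two error probabilities is $\Err=1-\|P-Q\|_{\rm TV}$. We say that $G$ \emph{hides} the infection if every test whose Type I error tends to $0$ has Type II error tending to $1$.

Statements concern sequences of $(G,k,q)$ with
\[
k\to\infty,\qquad k\le(1-\epsilon)n,
\]
for a fixed $\epsilon>0$, and $k$ is taken large when needed. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\epsilon$ and on any fixed bounds assumed for $p$ and $\lambda$. ``With high probability'' (w.h.p.) means with probability tending to $1$.

\section{Infection vs.\ Random Sickness}\label{sec:main}

\subsection{The Threshold Edge Algorithm}

Write $c_{uv}=A_{uv}-p'$ for $u\ne v$. The \emph{excess} of a set $S$ is
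\[
W(S)=\sum_{\{u,v\}\subseteq S}c_{uv}=e(S)-p'\binom{|S|}{2}.
\]

\begin{algorithm}[h]
\caption{Threshold Edge Algorithm}
\textbf{Input:} Graph $G$; set of reporting nodes $R$; level $\alpha\in(0,1)$\\
\textbf{Output:} INFECTION or RANDOM
\begin{algorithmic}
\IF{$|W(R)|>|R|\sqrt{p/\alpha}$}
\RETURN INFECTION
\ELSE
\RETURN RANDOM
\ENDIF
\end{algorithmic}
\end{algorithm}

The Type I error is at most $\alpha$. To see this, condition on $|R|=r$ under $Q$, and let $\pi_i$ be the probability that $i$ given nodes all lie in $R$. Since $\sum_{v\neq u}c_{uv}=0$ for each $u$,
\[
\E W(R)^2=(\pi_2-2\pi_3+\pi_4)\sum_{\{u,v\}}c_{uv}^2\le\pi_2\,nD/2\le r^2p,
\]
and Chebyshev's inequality applies. We say that the algorithm \emph{succeeds} if its Type II error tends to $0$ for every fixed $\alpha$. Letting $\alpha$ decrease slowly then gives $\Err\to0$.

\subsection{Summary of Results}

\begin{theorem}\label{thm:main}
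Suppose $\inf q>0$. Then $\Err\to0$ if and only if $\min\{p,(\frac12-\lambda)_+\}\to0$, and in that case the Threshold Edge Algorithm succeeds. If $\inf p>0$ and $\sup\lambda<1/2$, then $G$ hides the infection.
\end{theorem}

The next two theorems allow $q\to0$.

\begin{theorem}\label{thm:sparse}
\begin{enumerate}
\item[(a)] If $p+(\log k)/k=o(q^2)$, the Threshold Edge Algorithm succeeds.
\item[(b)] Take any sequences $k\to\infty$, $p_*\in(0,1/2]$ and $q$ with $q^2=o(p_*+1/k)$. Then there are connected regular graphs with $p/p_*\to1$ on which $\Err\to1$.
\end{enumerate}
\end{theorem}

For dense graphs the relevant quantity is
\[
\Phi_j=1+\int_1^j u^{2\lambda-2}\,du,\qquad \Phi=\Phi_k .
\]
For fixed $\lambda$, it has order $1$, $\log k$ or $k^{2\lambda-1}$, according as $\lambda<1/2$, $\lambda=1/2$ or $\lambda>1/2$.

\begin{theorem}\label{thm:dense}
Suppose $\inf p>0$ and $\sup\lambda<1$.
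\begin{enumerate}
\item[(a)] If $q\Phi\to\infty$, the Threshold Edge Algorithm succeeds.
\item[(b)] If $q\Phi$ is bounded, then $G$ hides the infection. Moreover, $\Err\ge1-C\sqrt{q\Phi}$.
\end{enumerate}
\end{theorem}

\subsection{The Excess of an Infection}

Put $Z_j=W(S_j)$, and let $B$ be the maximum degree of the subgraph induced by $S_k$. We first show that a large excess survives sampling, provided no single node carries much of it.

\begin{proposition}\label{prop:sample}
Suppose that, in probability,
\[
\frac{qZ_k}{k\sqrt p}\to+\infty,\qquad q^2Z_k\to+\infty,\qquad \frac{B}{qZ_k}\to0 .
\]
Then the Threshold Edge Algorithm succeeds.
\end{proposition}

\begin{proof}
Condition on $S=S_k$. Write $Z=Z_k$ and $\xi_u=\one\{u\in R\}-q$. Then
\[
W(R)=q^2Z+Y+\sum_{\{u,v\}\subseteq S}c_{uv}\xi_u\xi_v,\qquad
Y=q\sum_{u\in S}\xi_u\big(d_S(u)-(k-1)p'\big).
\]
The quadratic sum is centered, with variance at most $q^2(Z+k^2p')=o(q^4Z^2)$. The terms of $Y$ are independent, centered, and bounded by $\beta=q\max\{B,kp'\}=o(q^2Z)$.

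Fix $\eta\in(0,1/2)$ and consider $\Prb(|q^2Z+Y|\le\eta q^2Z)$. If $\Var Y\le\eta q^4Z^2$, it is at most $4\eta$ by Chebyshev's inequality. Otherwise it is at most $\sqrt\eta+C\beta/(\sqrt\eta\,q^2Z)$ by the Berry--Esseen theorem. So $|W(R)|/(q^2Z)$ is bounded away from $0$ in probability. The threshold is $O(qk\sqrt p)=o(q^2Z)$ in probability.
\end{proof}

Next we measure how far one step of the infection is from uniform. Let $\mu_j=\mu(S_j)$ and $d_j=d_{S_j}(v_{j+1})$, and let $\langle\cdot\rangle_j$ denote the average over $V\setminus S_j$. Given $\F_j$, the node $v_{j+1}$ has density $h_j=d_{S_j}/\mu_j$ with respect to the uniform law on $V\setminus S_j$. Set
\[
t_j=\tfrac12\langle|h_j-1|\rangle_j,\qquad \chi_j=\langle(h_j-1)^2\rangle_j\ge t_j^2 .
\]
The following lemma says that any departure from uniformity creates excess edges.

\begin{lemma}\label{lem:excess}
Let $\tau\in\{1,\dots,k\}$ be a stopping time and let $x>0$. With probability at least $1-e^{-\epsilon x/(10kp)}$, either $Z_\tau<0$ or
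\[
Z_k+x\ \ge\ \frac{\epsilon^2}{4}\Big[Z_\tau+\sum_{j=\tau}^{k-1}\big(\mu_jt_j^2+(d_j-4\mu_j)_+\big)\Big].
\]
In particular, since $Z_1=0$, the inequality holds with this probability for $\tau=1$.
\end{lemma}

\begin{proof}
Regularity gives
\begin{equation}\label{eq:mu}
\mu_j=jp'-\frac{2Z_j}{n-j}.
\end{equation}
Hence $Z_{j+1}=(1-\frac2{n-j})Z_j+d_j-\mu_j$. With $w_j=\frac{(n-k)(n-k-1)}{(n-j-1)(n-j-2)}\in[\epsilon^2/2,1]$, this telescopes to
\[
Z_k=w_{\tau-1}Z_\tau+\sum_{j=\tau}^{k-1}w_j\big(\mu_jg_j+(d_j-4\mu_j)_+\big),
\qquad g_j=\min\{h_j(v_{j+1}),4\}-1 .
\]
Let $\gamma(h)=(h-1)^2$ for $h\le4$ and $\gamma(h)=2h+1$ for $h>4$, and put $\Gamma_j=\langle\gamma(h_j)\rangle_j$. Using $\langle h_j-1\rangle_j=0$, we find
\[
\E[g_j\mid\F_j]=\Gamma_j,\qquad \E[g_j^2\mid\F_j]\le5\Gamma_j,\qquad
\Gamma_j\ge\langle(1-h_j)_+\rangle_j^2=t_j^2 .
\]
Since $e^{-y}\le1-y+y^2$ for $y\ge-1$, we have $\E[e^{-sg_j}\mid\F_j]\le e^{-s\Gamma_j/2}$ for $0\le s\le1/10$. Take $\theta=\epsilon/(10kp)$. As $\mu_j\le kp/\epsilon$, we may use $s=\theta w_j\mu_j$. Therefore $\exp\big(\theta\sum_{j=\tau}^{k-1}w_j\mu_j(\Gamma_j/2-g_j)\big)$ has mean at most $1$. Markov's inequality completes the proof.
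\end{proof}

We will use a standard counting bound. Suppose $N$ counts a sequence of adapted events, and $T$ is the sum of their conditional probabilities. Then
\begin{equation}\label{eq:count}
\E\,[2^Ne^{-T}]\le1 ,
\end{equation}
because $(1+t)e^{-t}\le1$ at each step.

\begin{lemma}\label{lem:couple}
Fix $j_0\ge1$. The infection can be coupled with sets $(U_j)_{j\ge j_0}$ such that $U_{j_0}=S_{j_0}$, each step adds to $U_j$ a new node that is uniform given the past, and $|S_j\setminus U_j|\le N_j$. Here $N_j$ is nondecreasing and, with $T_j=\sum_{i=j_0}^{j-1}t_i$,
\[
\E N_j=\E T_j,\qquad \Prb(N_j>2T_j+x)\le2^{-x}.
\]
\end{lemma}

\begin{proof}
Couple $v_{j+1}$ with a uniform $u\in V\setminus S_j$ so that they differ with conditional probability $t_j$. Let $N_j$ count the disagreements. Add to $U_j$ the image of $u$ under a bijection $V\setminus S_j\to V\setminus U_j$ that fixes the common nodes. Then $|S_j\setminus U_j|$ increases only at a disagreement, and by at most one. The tail bound follows from \eqref{eq:count}.
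\end{proof}

\section{Sparse Graphs}\label{sec:sparse}

\subsection{Detection}

Throughout this subsection $p\to0$. We apply Lemma~\ref{lem:excess} with $x=k\sqrt p=o(k)$, so that it holds w.h.p. Call an index $j<k$ \emph{low} if $\mu_j<jp/2$. By \eqref{eq:mu},
\begin{equation}\label{eq:low}
Z_j\ge\epsilon jD/4\qquad\text{if $j$ is low.}
\end{equation}

\begin{proposition}\label{prop:linear}
If $p\to0$, then $Z_k\ge ck$ w.h.p.
\end{proposition}

\begin{proof}
If $kp\le1$, connectivity gives $Z_k\ge(k-1)(1-kp'/2)\ge k/3$. So assume $kp>1$. Let $j_0=\lceil k/4\rceil$ and $T=\sum_{j=j_0}^{k-1}t_j$. We claim that
\begin{equation}\label{eq:T}
T\ge c\sqrt{k/p}\qquad\text{w.h.p.}
\end{equation}
The claim suffices. If some $j\ge j_0$ is low, use \eqref{eq:low} and Lemma~\ref{lem:excess} with $\tau$ the first such index. If none is low, then $\sum_{j\ge j_0}\mu_jt_j^2\ge(kp/8)T^2/k\ge ck$, and we use the lemma with $\tau=1$.

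To prove \eqref{eq:T}, we show that a process with nearly uniform steps must develop an uneven infection pressure, which in turn makes its steps nonuniform. Define
\[
\Psi(S)=\sum_{v\notin S}|d_S(v)-\mu(S)|,\qquad\text{so that}\qquad \Psi(S_j)=2\cut(S_j)\,t_j\le2kD\,t_j .
\]
Exchanging one node of $S$ for another changes $\cut(S)$ by at most $2D$ and $\Psi(S)$ by at most $5D$.

Condition on $S_{j_0}$, take the coupling of Lemma~\ref{lem:couple}, and fix $j\in[k/2,3k/4]$. Revealing the nodes of $U_j\setminus S_{j_0}$ one at a time gives Doob martingales with increments at most $2D$ and $5D$. Hence
\[
\Var\cut(U_j)\le4kD^2,\qquad \Var\Psi(U_j)\le25kD^2 .
\]

The degrees within $V\setminus S_{j_0}$ sum to at least $(n-2j_0)D$. So at least $n/5$ nodes $v\notin S_{j_0}$ have at least $D/4$ neighbors outside $S_{j_0}$. Each such $v$ avoids $U_j$ with probability at least $1/4$. Given that it does, $X=d_{U_j}(v)-d_{S_{j_0}}(v)$ is hypergeometric with variance $\sigma^2\ge ckp\ge c$.

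A hypergeometric variable is distributed as a sum of independent indicators \cite{VM}. An independent copy $X'$ therefore satisfies $\E(X-X')^4\le2\sigma^2+12\sigma^4$. By H\"older's inequality, $\E|X-a|\ge\frac12\E|X-X'|\ge c\sigma$ for every real $a$. Replacing $\mu(U_j)$ by its mean changes $\E\Psi(U_j)$ by at most $2D\sqrt k$. Thus
\[
\E\Psi(U_j)\ge cn\sqrt{kp}-2D\sqrt k\ge cD\sqrt{k/p}.
\]
By Chebyshev's inequality, $\Psi(U_j)\ge cD\sqrt{k/p}$ with probability $1-O(p)$. By Markov's inequality, w.h.p.\ this holds for at least $k/10$ values of $j$.

For those $j$ we have $2kD\,t_j\ge cD\sqrt{k/p}-5DN_k$. Summing gives $20T\ge c\sqrt{k/p}-5N_k$. Since $N_k\le2T+k^{1/4}$ w.h.p., \eqref{eq:T} follows.
\end{proof}

\begin{proposition}\label{prop:hub}
If $p\to0$, then $B\le CZ_k\big(p+\sqrt{(\log k)/k}\big)$ w.h.p.
\end{proposition}

\begin{proof}
We work on the event $Z_k\ge ck$. Let $\tau$ be the first low index, or $k$ if there is none.

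Suppose $\tau<k$. Then $\epsilon\tau D/4\le Z_\tau\le\tau^2/2$, so $\tau\ge\epsilon D/2$ and $Z_\tau\ge cD^2$. Lemma~\ref{lem:excess} gives $D^2\le CZ_k$. Hence $B\le D\le CZ_k/\sqrt k$.

It remains to treat $\tau=k$. Put $L=\sqrt{k/\log k}$. For $j<\tau$, call $v_{j+1}$ \emph{heavy} if $d_j>4\mu_j+L$, and \emph{light} otherwise. Lemma~\ref{lem:excess}, started at index $1$, shows that w.h.p.\ at most $CZ_k/L$ nodes are heavy.

For $j<\tau$ we have $\cut(S_j)\ge\epsilon jD/2$. The conditional probability that $v_{j+1}$ is a light neighbor of a given node $u$ is therefore at most
\[
\frac{D(4\mu_j+L)}{\cut(S_j)}\le\frac{4p}{\epsilon}+\frac{2L}{\epsilon j}.
\]
These bounds sum to at most $K=C(kp+\sqrt{k\log k})$. Let $y=2K+10\log k$. By \eqref{eq:count}, after any stopping time, a node specified at that time gains $y$ or more light neighbors with conditional probability at most $k^{-6}$.

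We use this twice. First, w.h.p.\ no node $v_i$ gains $y$ light neighbors after its own infection. Second, start the count for each $u\in V$ when it first has an infected neighbor. At most $kD$ nodes ever have one. So the expected number of nodes that ever have more than $y+1$ light neighbors is at most $Dk^{-5}$. At a step $j<\tau$, any given node is infected with conditional probability at most $j/\cut(S_j)\le2/(\epsilon D)$. Hence the probability that some node already has more than $y+1$ light neighbors when it is infected is $O(k^{-4})$.

Counting the seed as well, we get $B\le2y+2+CZ_k/L$ w.h.p. The bound follows from $Z_k\ge ck$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(a)]
The hypothesis forces $p\to0$. Propositions~\ref{prop:linear} and~\ref{prop:hub} then give the three conditions of Proposition~\ref{prop:sample}.
\end{proof}

\subsection{Too Few Reports}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(b)]
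First fix $k,p_*,q$ and let $n\to\infty$ through primes. Form a circulant graph on $\mathbb Z_n$ by keeping each pair of differences $\pm s$ with probability $p_*$. By Hoeffding's inequality, w.h.p.\ its density is $p_*+o(1)$ and its nontrivial eigenvalues are $o(n)$ in absolute value. Fix such a sequence of connected regular graphs. By the quasi-randomness theorem \cite{CGW}, for every fixed simple graph $H$, a uniform map $V(H)\to V$ is a homomorphism with probability tending to $p_*^{e(H)}$.

Condition on $|R|=r$ and list the reports in random order. Up to $o(1)$ in total variation as $n\to\infty$, the two hypotheses are as follows. Under $Q$ the reports are independent and uniform. Under $P$, draw a random recursive tree $\mathcal T$ on $[k]$, in which each vertex attaches to a uniform earlier one. Map its root to a uniform node and each other vertex to a uniform neighbor of its parent's image. Then observe the images of $r$ vertices, chosen by a uniform injection $[r]\to[k]$. The approximation is valid because a node is repeated with probability $O(k^2/D)$.

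Let $F$ be the forest that $\mathcal T$ induces on $[r]$. Condition the tree and the injection on an event $\mathcal E$, and let $f$ be the resulting density of the reports. Its second moment is computed by gluing two independent copies of the tree along $[r]$. The glued graph has $2(k-1)-|F\cap F'|$ edges. Therefore
\begin{equation}\label{eq:second}
\lim_{n\to\infty}\E_Qf^2=\E\,p_*^{-|F\cap F'|}\le\sum_H\Prb(H\subseteq F)^2\,p_*^{-e(H)},
\end{equation}
where $H$ ranges over the edge sets of forests on $[r]$.

Now let $k\to\infty$. It suffices to find, for typical $r$, events with $\Prb(\mathcal E)\to1$ for which \eqref{eq:second} tends to $1$. We can then take $n$ large enough for each $k$. Passing to subsequences leaves two cases.

If $q^2k\to0$, let $\mathcal E$ be the event that $F$ has no edge. It holds w.h.p., and \eqref{eq:second} equals $1$.

If $q^2k\ge c$, then $q^2=o(p_*)$ and we may assume $qk/2\le r\le2qk$. Let $\mathcal E$ be the event that $\mathcal T$ has maximum degree at most $\Delta=10\log k$. It holds w.h.p.\ by \eqref{eq:count} and a union bound. A tree on $j\ge2$ vertices then has at most $2k\Delta^{j-2}$ embeddings in $\mathcal T$. Also $k(k-1)\cdots(k-v+1)\ge(k/e)^v$ for $v\le k$. So $\Prb(H\subseteq F)$ is at most the product of $2k\Delta^{j-2}(e/k)^j$ over the nontrivial components of $H$, where $j$ is the order of the component. There are at most $(er)^j$ trees of order $j$ in $[r]$. Hence \eqref{eq:second} is at most
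\[
\exp\Big(\frac{4e^6r^2}{k^2p_*}\sum_{i\ge0}\Big(\frac{e^3r\Delta^2}{k^2p_*}\Big)^i\Big).
\]
This tends to $1$, because $r^2/(k^2p_*)\to0$ and $\Delta^2/r\to0$.
\end{proof}

\section{Dense Graphs}\label{sec:dense}

In this section $\inf p>0$. Comparing sums with integrals, and using $j^{2\lambda-1}\le\Phi_j\le j$, gives the following for $j\le\ell$, uniformly in $\lambda\in[0,1]$:
\begin{equation}\label{eq:Phi}
j\Phi_j\asymp\sum_{i=1}^j(j/i)^{2\lambda},\qquad
(\ell/j)^{2\lambda}j\Phi_j\le C\ell\Phi_\ell,\qquad
\Phi_j\le\Phi_\ell\le2(\ell/j)\Phi_j .
\end{equation}
Define the vector $b_j=d_{S_j}-jp\one\in\mathbb R^V$.

\begin{lemma}\label{lem:moment}
If $\sup\lambda<1$, then $\E\chi_j\le C\Phi_j/j$ for all $j<k$.
\end{lemma}

\begin{proof}
The spectral gap gives $\cut(S_j)\ge(1-\lambda)Dj(n-j)/n$. So $\cut(S_j)\ge cjD$ and $\mu_j\ge cjp$.

Let $\bar A=A-p\one\one^{\sf T}$. Then $b_{j+1}-b_j$ is column $v_{j+1}$ of $\bar A$, and each column has squared norm at most $D$. Write $S=S_j$ and $b=b_j$, and multiply vectors coordinatewise. We have $d_S\one_{V\setminus S}=jp\one+b-jp\one_S-b\one_S$, $\bar A\one=0$ and $\bar A\one_S=b$. Hence
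\[
\E[b_{j+1}-b\mid\F_j]=\frac{\bar Ab-jp\,b-\bar A(b\one_S)}{\cut(S)} .
\]
Now $b^{\sf T}\bar Ab\le\lambda D\|b\|^2$ and $\|\bar A(b\one_S)\|\le\sqrt{jD}\,\|b\|$. Also $jD/\cut(S)\le1+Cj/n$, since $2e(S)\le j^2$. It follows that
\[
\E\|b_{j+1}\|^2\le\Big(1+\frac{2\lambda}j+\frac C{\sqrt{jn}}\Big)\E\|b_j\|^2+D .
\]
The sum of $1/\sqrt{jn}$ over $j\le n$ is at most $2$. Iterating and using \eqref{eq:Phi} gives $\E\|b_j\|^2\le CDj\Phi_j$. Finally, $\chi_j\le\|b_j\|^2/((n-j)\mu_j^2)$.
\end{proof}

\subsection{Hiding an Infection}

We write $\KL$ for relative entropy. The next lemma is a known analogue of Han's inequality \cite{Han} for sets of fixed size. We include its short proof.

\begin{lemma}\label{lem:han}
Let $\nu$ be a law on the $m$-subsets of an $M$-set, and let $\nu_0$ be the uniform law. Keeping each element independently with probability $q$ turns them into laws $\nu'$ and $\nu_0'$ with $\KL(\nu'\|\nu_0')\le q\KL(\nu\|\nu_0)$.
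\end{lemma}

\begin{proof}
List a sample from $\nu$ in random order as $x_1,\dots,x_m$. Put $I_i=\log(M-i+1)-H(x_i\mid x_{<i})$, where $H$ is entropy. A subsample of size $r$ has divergence $I_1+\dots+I_r$ from uniform.

Given $x_{<i}$, the variables $x_i$ and $x_{i+1}$ are distinct and have the same marginal $\pi$ on $M-i+1$ points. Their conditional mutual information is therefore at least $-\log(1-\sum_v\pi(v)^2)\ge\log\frac{M-i+1}{M-i}$. This says that $I_{i+1}\ge I_i$. Hence $I_1+\dots+I_r\le(r/m)\KL(\nu\|\nu_0)$. Now average over $r$.
\end{proof}

Summing Lemma~\ref{lem:moment} over the whole history would lose a factor $\log k$ when $\lambda\le1/2$, and would miss the threshold. We avoid this loss by treating the early and late infections differently.

\begin{proof}[Proof of Theorem~\ref{thm:dense}(b)]
Let $j_0=\lceil k/4\rceil$. Define a hybrid sickness by running the infection up to $S_{j_0}$ and then adding $k-j_0$ uniform new nodes. Let $\tilde P$ be the law of its reports. We show that
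\begin{equation}\label{eq:KL}
\KL(P\|\tilde P)\le Cq\Phi,\qquad \KL(\tilde P\|Q)\le Cq\Phi .
\end{equation}

For the first bound, condition on $S_{j_0}$ and the reports inside it. The divergence of step $j$ from uniform is at most $\chi_j$. The chain rule and Lemmas~\ref{lem:han} and~\ref{lem:moment} give $\KL(P\|\tilde P)\le q\sum_{j=j_0}^{k-1}\E\chi_j\le Cq\Phi$.

For the second, we use the uniform nodes to conceal the early infections. Set $m_j=\lfloor\sqrt{j_0/j}\rfloor$ for $1\le j<j_0$, so that $1+\sum m_j\le k$. Start from $O_1=S_1$. Given the past, draw $v_{j+1}$ by the infection rule. Then choose $O_{j+1}$ uniformly among the sets of size $|O_j|+m_j$ that contain $O_j\cup\{v_{j+1}\}$. Finally, pad $O_{j_0}$ to size $k$ with uniform new nodes. Given the infection history, the resulting set contains $S_{j_0}$, and its law is invariant under permutations of $V\setminus S_{j_0}$. It is therefore the hybrid sick set.

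Condition on everything before step $j$. Let $M=n-|O_j|$ and $\pi(v)=h_j(v)/(n-j)$. With respect to a uniform $m_j$-subset of $V\setminus O_j$, the block $O_{j+1}\setminus O_j$ has density
\[
f(O)=\pi(O_j\setminus S_j)+\frac M{m_j}\sum_{v\in O}\pi(v).
\]
Its divergence from uniform is at most $\Var f$. The variance formula for sampling without replacement gives
\[
\Var f\le\frac M{m_j}\sum_{v\notin O_j}\Big(\pi(v)-\frac1{n-j}\Big)^2\le\frac{\chi_j}{m_j}.
\]
Uniform blocks would produce a uniform $k$-set. So, by the chain rule and convexity, the hybrid sick set has divergence from uniform at most
\[
\sum_{j<j_0}\frac{\E\chi_j}{m_j}\le C\Phi\sum_{j<j_0}\frac1{\sqrt{j_0j}}\le C\Phi .
\]
Lemma~\ref{lem:han} completes the proof of \eqref{eq:KL}.

Pinsker's inequality now gives $\|P-Q\|_{\rm TV}\le C\sqrt{q\Phi}$. For any laws $\nu,\nu_0$ and any event $E$, we also have $\nu(E)\log(1/\nu_0(E))\le\KL(\nu\|\nu_0)+\log2$. So if $q\Phi$ is bounded, $Q(E)\to0$ implies $\tilde P(E)\to0$, which implies $P(E)\to0$. Apply this to the event that a test declares an infection.
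\end{proof}

\subsection{Detection from a Slow Mode}

Assume $\lambda\ge1/4$; we allow $\lambda\to1$. Choose $\psi$ with $A\psi=\lambda D\psi$, $\sum_v\psi(v)=0$ and $\sum_v\psi(v)^2=n$. By Cauchy--Schwarz, $\|\psi\|_\infty\le1/(\lambda\sqrt p)\le C$. Define
\[
X_j=\sum_{u\in S_j}\psi(u),\qquad \delta_j=\E[\psi(v_{j+1})\mid\F_j]-\lambda X_j/j .
\]
The term $\delta_j$ is the error caused by the fact that a node cannot be infected twice. We first bound it for $j\le D/2$. In this range $\cut(S_j)\ge jD-j^2\ge jD/2$, and so $\mu_j\ge jp/2$. The eigenvalue equation gives
\[
\delta_j=\lambda X_j\Big(\frac D{\cut(S_j)}-\frac1j\Big)-\frac{jpX_j+\sum_{u\in S_j}b_j(u)\psi(u)}{\cut(S_j)} .
\]
Hence $n|\delta_j|\le C\big(|X_j|+j^{-1}\sum_{u\in S_j}|b_j(u)|\big)$.

Apply Lemma~\ref{lem:couple} with $j_0=1$, so that $U_j$ is a uniform $j$-set. Put
\[
\rho_j=\Big|\sum_{u\in U_j}\psi(u)\Big|+\frac1j\sum_{u\in U_j}|d_{U_j}(u)-jp| .
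\]
Variance bounds for sampling without replacement give $\E\rho_j\le3\sqrt j$. Exchanging one node of $U_j$ changes $\rho_j$ by at most $C$. Therefore
\begin{equation}\label{eq:delta}
|X_j|+n|\delta_j|\le C(\rho_j+N_j),\qquad j\le D/2 .
\end{equation}

Let $J\to\infty$, $2J\le\ell<k$ and $\ell=o(n)$, and set
\begin{equation}\label{eq:s}
s^2=\sum_{j=J}^{\ell-1}(\ell/j)^{2\lambda}\ \ge\ \tfrac14J(\ell/J)^{2\lambda}.
\end{equation}
The next lemma shows that $X_\ell$ is unlikely to be much smaller than $s$.

\begin{lemma}\label{lem:mode}
For any deterministic $\eta\to0$, the probability that all three of the following inequalities hold tends to $0$:
\[
|X_\ell|\le\eta s,\qquad \sum_{j=J}^{\ell-1}(\ell/j)^\lambda|\delta_j|\le\eta s,\qquad
\sum_{j=J}^{\ell-1}(\ell/j)^{2\lambda}t_j\le\eta s^2 .
\]
\end{lemma}

\begin{proof}
Let $E$ be this event. Put $\zeta_j=\psi(v_{j+1})-\E[\psi(v_{j+1})\mid\F_j]$ and $a_j=\prod_{i=j+1}^{\ell-1}(1+\lambda/i)\asymp(\ell/j)^\lambda$. Then
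\[
X_\ell=a_{J-1}X_J+\sum_{j=J}^{\ell-1}a_j(\delta_j+\zeta_j).
\]
Couple $v_{j+1}$ with a node $u_j$ that is uniform on $V$ given the past, so that they differ with conditional probability at most $t_j+j/n$. The martingale $\sum a_j(\zeta_j-\psi(u_j))$ has predictable variation at most $C\sum a_j^2(t_j+j/n)$. On $E$ this is at most $C(\eta+\ell/n)s^2=o(s^2)$. Stop the martingale before its predictable variation exceeds this level, and apply Chebyshev's inequality. We find that on $E$, apart from an event of probability $o(1)$,
\[
a_{J-1}X_J+\sum_{j=J}^{\ell-1}a_j\psi(u_j)=o(s).
\]
The terms of this sum are centered, independent, and independent of $X_J$. Their total variance has order $s^2$, and each is at most $Cs/\sqrt J$ in absolute value by \eqref{eq:s}. By the Berry--Esseen theorem, the displayed event has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(a)]
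Since $\Phi\to\infty$, eventually $\lambda\ge1/4$. Let $\omega=(q\Phi)^{1/12}$, so that $\omega\to\infty$ and $\omega\le k^{1/12}$. Take $J=\lceil\omega\rceil$ and any integer $\ell\in[k/\omega^3,2k/\omega^3]$. The terms $i<J$ of $\sum_{i\le\ell}(\ell/i)^{2\lambda}$ total at most $J\ell^{2\lambda}\le4J^2s^2$. So \eqref{eq:Phi} gives $s\ge c\sqrt{\ell\Phi_\ell}/\omega$.

By Lemma~\ref{lem:moment}, $\E t_j\le C\sqrt{\Phi_j/j}$. This tends to $0$ uniformly for $j\ge J$, because $\sup\lambda<1$. It also gives $\E N_j\le C\sqrt{j\Phi_j}$, and so $\E|\delta_j|\le C\sqrt{j\Phi_j}/n$ by \eqref{eq:delta}. Using \eqref{eq:Phi},
\[
\sum_{j=J}^{\ell}(\ell/j)^\lambda\,\E|\delta_j|\le C\frac\ell n\sqrt{\ell\Phi_\ell}\le C\frac{\sqrt{\ell\Phi_\ell}}{\omega^3}=o(s).
\]
Thus the last two inequalities of Lemma~\ref{lem:mode} hold w.h.p.\ when $\eta\to0$ slowly enough. The first must then fail w.h.p., and in particular $|X_\ell|\ge\sqrt{\ell\Phi_\ell}/\omega^2$.

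Since $\langle\psi\rangle_\ell=-X_\ell/(n-\ell)$, comparing the mean of $\psi(v_{\ell+1})$ with this average gives
\[
2\|\psi\|_\infty\,t_\ell\ge\lambda|X_\ell|/\ell-|\delta_\ell| .
\]
We also have $\ell\,\E|\delta_\ell|\le C\sqrt{\ell\Phi_\ell}/\omega^3$. Hence, w.h.p.,
\[
\mu_\ell t_\ell^2\ge c\,\Phi_\ell/\omega^4\ge c\,\Phi/\omega^7 .
\]
The sequence of indices $\ell$ was arbitrary, so the failure probability tends to $0$ uniformly over the interval. By Markov's inequality, w.h.p.\ the bound holds for at least half of its indices.

Lemma~\ref{lem:excess} with $\tau=1$ and $x=\omega k$ now gives, w.h.p.,
\[
Z_k\ge ck\Phi/\omega^{10}-\omega k\ge ck\omega^2/q .
\]
Since $B\le k$ and $qk\ge q\Phi\to\infty$, Proposition~\ref{prop:sample} applies.
\end{proof}

Without a spectral gap, Lemma~\ref{lem:moment} is unavailable. A cruder estimate is enough for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:nogap}
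If $\inf p>0$ and $\lambda\ge3/4$, then $Z_k>k^{1.01}$ w.h.p.
\end{proposition}

\begin{proof}
Take $J=\lfloor k^{0.6}\rfloor$ and $\ell=\lfloor k^{0.9}\rfloor$. By \eqref{eq:s}, $s\ge ck^{0.525}$. We show that on $\{Z_k\le k^{1.01}\}$, apart from an event of probability $o(1)$, all three inequalities of Lemma~\ref{lem:mode} hold.

Lemma~\ref{lem:excess} with $x=k^{1.01}$ gives $\sum_{j<\ell}jt_j^2\le Ck^{1.01}$. By Cauchy--Schwarz and Lemma~\ref{lem:couple}, both $\sum_{j<\ell}t_j$ and $N_\ell$ are at most $k^{0.51}$. By Markov's inequality, $\rho_\ell\le k^{0.51}$ and $\sum_{j<\ell}(\ell/j)\rho_j\le k^{1.4}$. Now \eqref{eq:delta}, \eqref{eq:s} and $n\ge k$ give
\[
|X_\ell|\le Ck^{0.51},\qquad
\sum_{j=J}^{\ell-1}(\ell/j)^\lambda|\delta_j|\le Ck^{0.42},\qquad
\sum_{j=J}^{\ell-1}(\ell/j)^{2\lambda}t_j\le\frac{4s^2k^{0.51}}J .
\]
These are $o(s)$, $o(s)$ and $o(s^2)$, as required.
\end{proof}

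\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\min\{p,(\frac12-\lambda)_+\}\to0$. Every subsequence has a further subsequence of one of three kinds.
\begin{itemize}
\item $p\to0$. Then Theorem~\ref{thm:sparse}(a) applies.
\item $\inf p>0$, $\lambda\le3/4$ and $\liminf\lambda\ge1/2$. Then $\Phi\to\infty$, and Theorem~\ref{thm:dense}(a) applies.
\item $\inf p>0$ and $\lambda\ge3/4$. Then Propositions~\ref{prop:nogap} and~\ref{prop:sample} apply, since $B\le k$.
\end{itemize}
So the algorithm succeeds. If $\inf p>0$ and $\sup\lambda<1/2$, then $\Phi$ is bounded, and $G$ hides the infection by Theorem~\ref{thm:dense}(b). Finally, if the minimum does not tend to $0$, this last situation occurs along a subsequence, so $\Err\not\to0$.
\end{proof}

\section{Graph Comparison Problem}\label{sec:compare}

The other problem of \cite{MCMS} is to decide which of two known graphs $G_1,G_2$ carried the infection. The independent neighborhood condition of that paper labels the two graphs by independent uniform permutations. Let $\Err_{12}$ be the least sum of the two error probabilities, averaged over the labels. Let $\Err_i$ be the value of $\Err$ for $G_i$.

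\begin{theorem}
We have $\Err_1\Err_2\le\Err_{12}\le\min\{\Err_1,\Err_2\}$. In particular, for connected regular graphs and $\inf q>0$, the causative network can be identified with vanishing error if and only if
\[
\min\{p_1,\ p_2,\ (\tfrac12-\lambda^{(1)})_+,\ (\tfrac12-\lambda^{(2)})_+\}\to0,
\]
where $p_i$ and $\lambda^{(i)}$ are the values of $p$ and $\lambda$ for $G_i$.
\end{theorem}

\begin{proof}
Let $f_i$ be the likelihood ratio of an infection on the labeled graph $G_i$ with respect to $Q$. Draw $R$ from $Q$, independently of the labels. Then $\Err_{12}=\E\min\{f_1,f_2\}$ and $\Err_i=\E\min\{f_i,1\}$. Given $r=|R|$, the variables $f_1$ and $f_2$ are independent with mean $1$. Jensen's inequality gives the upper bound.

For the lower bound, use $\min\{f_1,f_2\}\ge\min\{f_1,1\}\min\{f_2,1\}$. Each $\E[\min\{f_i,1\}\mid r]$ is the optimal error with $r$ reports. It is nonincreasing in $r$, since a test may discard a random report. Two nonincreasing functions of $r$ have nonnegative covariance, which gives the bound. The last statement follows by applying Theorem~\ref{thm:main} along subsequences.
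\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Two communities.} Take two cliques of size $n/2$ and join them by any regular bipartite graph. Suppose each node has a fixed fraction $\phi\in(1/2,1)$ of its contacts in its own clique. One eigenvalue of $A/D$ is $2\phi-1$, and the other nontrivial ones are at most $1-\phi$. So the infection is hidden if $\phi<3/4$, even when everyone who is sick reports. For $\phi>3/4$, the threshold number of reports has order $k^{4(1-\phi)}$.

\paragraph{A ring.} Place the nodes on a circle and join each to its $D$ nearest nodes, with $p$ tending to a constant. The first nontrivial Fourier mode of $A/D$ has eigenvalue $\sin(\pi p)/(\pi p)+o(1)$, and the higher modes have eigenvalues at most $1/(4p)$. For constant $q$, the infection is therefore detectable below, and hidden above, the density $0.603\ldots$ at which $\sin(\pi p)=\pi p/2$.

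\paragraph{Expanders.} For constant $q$, an infection is detectable on every regular graph of degree $n/\log\log n$. It is hidden on a Paley graph, which has $p\to1/2$ and $\lambda\to0$.

\section{Conclusions}

A regular network hides an infection only when two things happen together. Its density must be positive, so that the edges created by transmission are lost in the fluctuations of the edge count. Its second eigenvalue must be below $1/2$, so that the random start of the outbreak is forgotten. If either condition fails, counting edges detects the infection.

Three questions are not settled here. We do not know whether the logarithm in Theorem~\ref{thm:sparse}(a) is needed. Theorem~\ref{thm:sparse}(b) is a worst-case statement, and particular sparse graphs, such as grids, need far fewer reports. Finally, a characterization for irregular graphs would have to account for hubs, as the star already shows.

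\end{document}
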